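# Spectral gain tuning in hybrid consensus: a sharp threshold for unweighted digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid consensus, the gain $\alpha$ of the jump map $I-\alpha L$ is tuned from the Laplacian spectrum of the jump graph. This paper asks what convergence of the powers of that map implies about an unweighted digraph. The answer changes abruptly at $\alpha=1$. For $\alpha\ge1$ the digraph must be a directed forest. For each $0<\alpha<1$, every finite simple digraph is an induced subgraph of a strongly connected one for which the powers converge. In particular, simple digraphs with Laplacian spectral radius below $2+\varepsilon$ can have arbitrarily large degrees and cliques. It follows that, for each $0<\alpha<1/2$, there are jump graphs satisfying both gain conditions of Cristofaro and Mattioni for which one undirected flow link and a suitable jump period cause arbitrarily fast divergence.

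*Keywords:* Multi-agent systems; Hybrid systems; Consensus; Laplacian spectrum; Directed graphs.

## 1. Introduction

Two rules are commonly used to choose the gain of the consensus update $x^+=(I-\alpha L)x$. The first bounds $\alpha$ by the inverse of the maximum in-degree and makes the update stochastic (Olfati-Saber et al., 2007). The second only asks that $|1-\alpha\lambda|<1$ for each nonzero Laplacian eigenvalue $\lambda$. The second rule remains sufficient when the updates alternate with a continuous-time flow over the same rooted digraph (Zheng et al., 2014, Theorem 2).

Cristofaro and Mattioni (2021) let the agents flow and jump over two different unweighted digraphs, and tune $\alpha$ from the spectrum of the jump graph alone. Their convergence argument treats the resulting jump map as stochastic, which presumes that the spectrum controls the degrees. This is true for undirected graphs. For digraphs it raises a basic question: *which unweighted digraphs admit a given gain?*

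The closest earlier work concerns weighted digraphs. In solving the Huijsmans–de Pagter problem, Gregosiewicz (2026, Section 3.1 and Remark 11.5) showed that finite Markov generators with spectrum in $\operatorname{Re}z\ge-1$ can have arbitrarily large rates. This settled a question considered by Kingman. That result uses freely chosen real rates and does not transfer directly to unit weights. Clearing denominators inflates the spectrum, and removing parallel edges by duplicating a node turns its degree into an eigenvalue. Moreover, the weighted problem is invariant under scaling, so it has no critical gain.

The present contribution has two parts.

- For unweighted digraphs the critical gain is exactly $1$. At or above it, only directed forests are possible. Below it, no induced subgraph is excluded, even among strongly connected digraphs (Theorem 1).
- For every gain below $1$, the hybrid network can diverge arbitrarily fast although the jumps alone reach consensus and the flow graph is a single link. For gains below $1/2$ this happens under both conditions of Cristofaro and Mattioni (Theorem 2 and Corollary 1).

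As in Gregosiewicz's construction, the spectrum is moved by repeatedly enlarging the network. The new task is to do so with unit weights and integer degrees, while controlling every eigenvalue created by the added nodes. Several classical ideas are used. The rounding of series to integer coefficients follows Fekete and Szegő (1955) and Harbater (1984). Correcting signs by a dominant positive term comes from positive realization theory (Anderson et al., 1996). Enlarging nonnegative matrices under spectral constraints goes back to Boyle and Handelman (1991), and a power series version over the integers to Kim et al. (2000).

Section 2 collects the facts needed on Laplacians. Sections 3 and 4 describe the system and the problem. The results are proved in Section 5, small examples are given in Section 6, and Section 7 concludes.

*Notations.* The spectrum and spectral radius of a matrix are $\sigma(\cdot)$ and $\operatorname{spr}(\cdot)$. The all-ones vector is $\mathbf 1$, the indicator vector of a set $\mathcal A$ is $\mathbf 1_{\mathcal A}$, and $\mathbf e_a$ is a coordinate vector. For $R>0$, let $\mathbb D_R=\{\lambda:|\lambda-R|<R\}$, and let $\Omega_R$ be its complement in the Riemann sphere. The discs $\mathbb D_R$ increase with $R$. Each $\Omega_R$ is compact and contains $0$ and $\infty$.

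## 2. Review on Laplacian spectra of digraphs

All digraphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite and simple: they have no loops, repeated edges or weights. Opposite edges are allowed. If $(b,a)\in\mathcal E$, then $a$ *listens to* $b$, and $b$ is a *neighbor* of $a$. The set of neighbors is $\mathcal N(a)$, the in-degree is $d_a=|\mathcal N(a)|$, and $d_{\max}=\max_a d_a$. A *directed forest* is an acyclic digraph with $d_{\max}\le1$.

The adjacency matrix has $A_{ab}=1$ when $a$ listens to $b$, and the Laplacian is $L=\operatorname{diag}(d_a)-A$. Its zero eigenvalue is semisimple and the others have positive real part (Agaev and Chebotarev, 2005). Since $L_{ab}L_{ba}\ge0$,
$$
\sum_a d_a^2\le\operatorname{tr}L^2. \tag{1}
$$

If $R>1$ and $\lambda\in\Omega_R$ is finite, then $|\lambda|^2\ge2R\operatorname{Re}\lambda$. Hence
$$
\delta(\lambda):=|1-\lambda|^2-1=|\lambda|^2-2\operatorname{Re}\lambda\ \ge\ (1-1/R)\,|\lambda|^2. \tag{2}
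$$

## 3. Hybrid multi-agent systems

Consider $N$ scalar agents, with a flow graph $\mathcal G_{\rm f}$ and a jump graph $\mathcal G_{\rm j}$ on the same nodes. Given a gain $\alpha>0$ and a locally finite set $\mathcal J$ of jump times, the state obeys
$$
\dot x=-L_{\rm f}\,x\quad(t\notin\mathcal J),\qquad x^+=(I-\alpha L_{\rm j})\,x\quad(t\in\mathcal J). \tag{3}
$$
For jumps of period $\tau$, the evolution over one period is
$$
H(\tau)=e^{-\tau L_{\rm f}}(I-\alpha L_{\rm j}).
$$
One has $H(\tau)\mathbf 1=\mathbf 1$. Thus, if $\operatorname{spr}H(\tau)>1$, the disagreement among the agents grows exponentially for some initial state.

## 4. The gain tuning problem

Cristofaro and Mattioni (2021, Proposition 3 and Theorem 3) impose the conditions
$$
\alpha<\min_{\lambda\in\sigma(L_{\rm j})\setminus\{0\}}\frac{2\operatorname{Re}\lambda}{|\lambda|^2}, \tag{4}
$$
$$
\alpha<\min_{\lambda\in\sigma(L_{\rm j})\setminus\{0\}}\frac1{\operatorname{Re}\lambda}. \tag{5}
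$$

**Definition 1.** A digraph *admits the gain* $\alpha>0$ if $\sigma(L)\subset\mathbb D_{1/\alpha}\cup\{0\}$.

This is condition (4), and it is equivalent to convergence of the powers of $I-\alpha L$. A jump graph that admits $2\alpha$ satisfies both (4) and (5).

For an undirected graph, the Rayleigh principle gives $\operatorname{spr}L\ge d_{\max}$. Then (4) forces $d_{\max}<2/\alpha$, and (5) forces $d_{\max}<1/\alpha$. The problem is to determine for which gains any such restriction, on the degrees or more generally on the induced subgraphs, survives for digraphs.

## 5. Main result

In the eigenvalue equation, a node of degree $d$ multiplies the sum of its neighbors' values by $1/(d-\lambda)$. We first design a feedback that relocates the eigenvalues and is built from two such factors with nonnegative integer coefficients. We then realize it by a simple digraph and iterate.

### 5.1. Approximation and positivity over the integers

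In Sections 5.1 and 5.2, fix an integer $q\ge2$ and a real number $R$ with $q/2<R\le q$. Then $1,q\in\mathbb D_R$. Put
$$
u=\frac1{1-\lambda},\qquad y=\frac1{q-\lambda},\qquad\text{so that}\qquad u=y+(q-1)uy. \tag{6}
$$
Let $\mathcal R=\mathbb Z[u,y]$, a ring of rational functions of $\lambda$. Let $\mathcal R_+$ consist of those elements that can be written as polynomials in $u,y$ with nonnegative integer coefficients.

We use $y$ as the coordinate at $\lambda=\infty$. Elements of $\mathcal R$ are holomorphic for $|y|<1/(q-1)$ and have integer Taylor coefficients. The disc $|y|\le1/q$ is $\Omega_q$, which is contained in $\Omega_R$. An element of $\mathcal R$ that vanishes at $y=0$ is divisible in $\mathcal R$ by $y$, and also by $u$, because $u/y=1+(q-1)u$ and $y/u=1-(q-1)y$.

By (2), $|u|<1$ on $\Omega_R\setminus\{0\}$. At $\lambda=0$ one has $u=1$ and $y\le1/2$. By compactness, we can fix an integer $k\ge1$ such that
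$$
|yu^\ell|\le2/3\quad\text{on }\Omega_R\quad\text{for all }\ell\ge k. \tag{7}
$$

**Proposition 1.** *Let $F$ be a square matrix over $\mathbb Z[y]$ that equals $I$ at $y=0$ and is invertible for $|y|\le1/q$. There are $\rho\in(\frac1q,\frac1{q-1})$ and matrices $V_\nu$ over $\mathcal R$, invertible at every point of $\Omega_R$, such that $V_\nu\to F$ uniformly on $|y|\le\rho$.*

*Proof.* Let $p=(q-\lambda)(1-\lambda)^k$, and let $\mathcal U$ be the open subset $\{|p|>1\}$ of the sphere. By (7), $\Omega_R\subset\mathcal U$. Choose $\rho$ so close to $1/q$ that $\mathcal B=\{|y|\le\rho\}$ lies in $\mathcal U$ and $F$ is invertible on $\mathcal B$.

Let $S_\nu$ be the Taylor polynomial of degree $\nu$ of $F^{-1}\,dF/dy$. Define $U_\nu$ by
$$
dU_\nu/dy=U_\nu S_\nu,\qquad U_\nu|_{y=0}=I.
$$
Then $U_\nu$ is entire in $y$, has real coefficients and is everywhere invertible. Moreover, $U_\nu=F+O(y^{\nu+1})$, and $U_\nu\to F$ uniformly on $\mathcal B$ by Grönwall's inequality along radii.

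Let $c_1,c_2,\dots$ repeat the block $(q,1,\dots,1)$ with $k$ ones. Put $\pi_0=1$ and $\pi_j=\prod_{i\le j}(c_i-\lambda)^{-1}$. Then $\pi_j\in\mathcal R$ and $\pi_j=y^j+O(y^{j+1})$. Since $\pi_{j+k+1}=\pi_j/p$, the series $\sum|\pi_j|$ converges locally uniformly on $\mathcal U$. Consider
$$
W_\nu=U_\nu\Big(I+\sum_{j>\nu}C_j\pi_j\Big).
$$
Its Taylor coefficients up to order $\nu$ are those of $F$. For $j>\nu$, its coefficient of $y^j$ is $C_j$ plus terms that involve no $C_i$ with $i\ge j$. We can therefore choose the matrices $C_j$ successively, with entries in $[0,1)$, so that all Taylor coefficients of $W_\nu$ are integer matrices. The function $W_\nu$ is holomorphic on $\mathcal U$. The sum in parentheses tends to zero uniformly on $\Omega_R\cup\mathcal B$ as $\nu\to\infty$. Hence $W_\nu$ is invertible on $\Omega_R$ for large $\nu$, and $W_\nu\to F$ uniformly on $\mathcal B$.

It remains to truncate. By induction on $j$,
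$$
\frac1{\zeta-\lambda}=\sum_{i=1}^{j}\frac{\pi_i(\lambda)}{\pi_{i-1}(\zeta)}+\frac{\pi_j(\lambda)}{\pi_j(\zeta)\,(\zeta-\lambda)} .
$$
Insert this into Cauchy's formula for the exterior of a regular level curve $|p(\zeta)|=c$, where $1<c<\min_{\Omega_R\cup\mathcal B}|p|$. The remainder decays geometrically. This gives an expansion $W_\nu=\sum_{j\ge0}B_j\pi_j$ that converges uniformly on $\Omega_R\cup\mathcal B$. The $B_j$ are related to the Taylor coefficients by a unitriangular integer system, so they are integer matrices. A sufficiently long partial sum serves as $V_\nu$. ∎

The approximation error may have coefficients of either sign. The next result absorbs it into a positive term.

**Proposition 2.** *Let $\rho\in(\frac1q,\frac1{q-1})$. Let $\ell,J$ be positive integers with $\kappa:=q^{q\ell/(q\ell+1)}>1/\rho$, and put*
$$
\theta=yu^\ell,\qquad\psi_M=\sum_{j=J}^M\theta^j .
$$
*There is $\varepsilon>0$ such that, if $f\in\mathcal R$ and $|f|\le\varepsilon$ on $|y|\le\rho$, then $\psi_M+f\in\mathcal R_+$ for all sufficiently large $M$.*

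*Proof.* By (6), $u^sy^j=u^{s-1}y^{j+1}+(q-1)u^sy^{j+1}$ for $s\ge1$. Apply this rule until either $u$ disappears or the exponent of $y$ reaches $M\ge j$. The result is
$$
u^sy^j=\sum_{i=s+j}^M\binom{i-j-1}{s-1}(q-1)^{i-j-s}\,y^i+y^M\sum_{c=1}^s\binom{M-j}{s-c}(q-1)^{M-j-s+c}\,u^c . \tag{8}
$$
Expand every term of $\psi_M$ in this way. All coefficients are nonnegative integers. For fixed $c\ge0$, Stirling's formula gives
$$
\beta_c(j):=\binom{q\ell j}{\ell j-c}(q-1)^{(q-1)\ell j+c}=q^{\,q\ell j-o(j)} .
$$
The term $\theta^j$ with $j=\lfloor i/(q\ell+1)\rfloor$ has $i-j\ge q\ell j$. It therefore contributes at least $\beta_0(j)/q=\kappa^{i-o(i)}$ to the coefficient of $y^i$. So there is $i_0$, independent of $M$, such that this coefficient is at least $\rho^{-i}$ for $i_0\le i\le M$. Similarly, the term with $j=\lfloor M/(q\ell+1)\rfloor$ contributes at least $\beta_c(j)=\kappa^{M-o(M)}$ to the coefficient of $y^Mu^c$, for each fixed $c\ge1$.

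Set $\varepsilon=\rho^{i_0}$ and let $f$ be as stated. Write it as an integer polynomial in $u,y$, of degree $s$ in $u$. For large $M$, (8) gives
$$
f=\sum_{i=0}^Mf_i\,y^i+y^M\sum_{c=1}^sf_{M,c}\,u^c ,
$$
where the $f_i$ are the Taylor coefficients of $f$ and the $f_{M,c}$ are integers of size $O(M^s(q-1)^M)$. Cauchy's estimate gives $|f_i|\le\rho^{i_0-i}$. For $i<i_0$ this is less than $1$, so $f_i=0$. For $i\ge i_0$ it is at most $\rho^{-i}$. Finally, $\kappa>1/\rho>q-1$. Hence, for large $M$, each coefficient of $f$ is dominated in absolute value by the corresponding coefficient of $\psi_M$. ∎

### 5.2. Relocating the spectrum

During the construction, the diagonal entries are allowed to differ from the in-degrees.

**Definition 2.** A *labelled digraph* $\Gamma$ is a digraph with a positive integer label on each node. Its matrix is $X=\operatorname{diag}(\text{labels})-A$. The *slack* of a node is its label minus its in-degree, and may be negative. A *relay* of a node $a$ is a node whose only listener is $a$. An *extension* of $\Gamma$ is a labelled digraph that contains $\Gamma$ as an induced subgraph with the same labels, and in which every new node has a directed path to $\Gamma$.

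**Proposition 3.** *Let $\Gamma$ be a labelled digraph with $\sigma(X)\subset\mathbb D_q$. Let $\mathcal S$ be a possibly empty set of nodes, and for each $a\in\mathcal S$ let $v_a\notin\mathcal S$ be a relay of $a$ with label $q$. Then $\Gamma$ has an extension, with matrix $X'$, such that:*

*(i) $\sigma(X')\subset\mathbb D_R$;*

*(ii) the nodes of $\mathcal S$ gain no neighbor, and every other node of $\Gamma$ gains exactly one, which is a relay with label $1$;*

*(iii) every new node has nonnegative slack.*

*Proof.* **Step 1: elimination of the relays $v_a$.** Let $a,b$ range over the $n$ nodes other than the chosen relays, and let $X_0$ be the corresponding principal submatrix of $X$. Put $Z_{ab}=1$ if $a\in\mathcal S$ and $v_a$ listens to $b$, and $Z_{ab}=0$ otherwise. No chosen relay listens to another one. Eliminating them from $X-\lambda I$ therefore leaves the Schur complement
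$$
P=X_0-\lambda I-yZ,\qquad\det(X-\lambda I)=(q-\lambda)^{|\mathcal S|}\det P .
$$
Hence $F=yP=I+y(X_0-qI)-y^2Z$ satisfies the assumptions of Proposition 1. Let $\rho$ and $V_\nu$ be as provided there.

**Step 2: a positive direction.** The matrix $X^{-1}=\int_0^\infty e^{-tX}dt$ is nonnegative with positive diagonal, and $\eta=\det X$ is a positive integer. Apply the integer matrix $\eta X^{-1}$ to the indicator vector of the $n$ nodes. Denote the resulting entry at $a$ by $\xi_a\ge1$ and the entry at $v_a$ by $\zeta_a\ge0$. Put $\zeta_a=0$ for $a\notin\mathcal S$. Then $X_0\xi-\zeta=\eta\mathbf 1$ and $Z\xi=q\zeta$. Since $qy=1+\lambda y$,
$$
P\xi=\eta\mathbf 1-\lambda(\xi+y\zeta). \tag{9}
$$

Choose an integer $m\ge\max_a(\xi_a+\zeta_a)$ so large that $\ell=(q-1)m$ is at least $k$ and meets the assumption of Proposition 2. With $\theta=yu^\ell$, define
$$
h_1=\frac y{1-\theta},\qquad g=\sum_{i=1}^\ell u^i,\qquad w_0=m+\sum_{i=1}^\ell(qm+1-i)\,u^i,\qquad w=w_0h_1 .
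$$
These functions are bounded on $\Omega_R$ by (7). One has $-\lambda h_1=1+(u^\ell-q)h_1$, and $-\lambda u^i=u^{i-1}-u^i$ for $i\ge1$. Summing with the coefficients of $w_0$ gives $-\lambda w=m-gh_1$. By (9),
$$
(P\xi)_a\,w=m(\xi_a+y\zeta_a)+\big[\eta w_0-(\xi_a+\zeta_a)g+\zeta_a(1-y)g\big]h_1 .
$$
The coefficients of $1,u,\dots,u^\ell$ in $w_0$ are all at least $m$. Also $(1-y)g\in\mathcal R_+$, because $(1-y)u=y+(q-2)uy$. Consequently,
$$
(P\xi)_a\,w=1+h_1+r_a,\qquad r_a\in\mathcal R_++\mathcal R_+h_1 . \tag{10}
$$

**Step 3: the feedback.** For $M\ge J$, write $\psi=\sum_{j=J}^M\theta^j$ and
$$
h_2=\frac y{1-\psi},\qquad\Phi=\frac\psi{1-\psi}=\frac\psi y\,h_2\in\mathcal R_+h_2 .
$$
By (7), $|\psi|\le3(2/3)^J$ on $\Omega_R$, whatever $M$ is. Fix $J\ge3$ so large that, on $\Omega_R$ and for all $M\ge J$,
$$
|\psi|<1,\qquad|uyw\Phi|\,\mathbf 1^\top\xi<1,\qquad n(\eta+1)|w\Phi|<\tfrac12q^{-3}. \tag{11}
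$$
Let $\varepsilon$ be given by Proposition 2 for these $\rho,\ell,J$.

The Taylor coefficients of $V_\nu-F$ are integers, and each tends to zero. Thus $V_\nu-F=O(y^3)$ for large $\nu$, and
$$
E=\frac{V_\nu-F}{uy^2}
$$
has entries in $\mathcal R$. By the maximum principle, $E\to0$ uniformly on $|y|\le\rho$. Put $f_a=uyw_0(E\xi)_a\in\mathcal R$. Fix $\nu$ so large that, on this disc and for all $a,b$,
$$
|E_{ab}|\le\varepsilon,\qquad|f_a|\le\varepsilon,\qquad n|E_{ab}|<\tfrac12q^{-3},\qquad|uy(E\xi)_a|\le1 . \tag{12}
$$
Finally, use Proposition 2 to fix $M$ such that all $\psi-E_{ab}$ and all $\psi+f_a$ lie in $\mathcal R_+$.

Define
$$
K=-E+w\Phi\,(P+uyE)\,\xi\mathbf 1^\top .
$$
Since $P+uyE=V_\nu/y$,
$$
P-uyK=y^{-1}V_\nu\,\big(I-uyw\Phi\,\xi\mathbf 1^\top\big). \tag{13}
$$
By (11), this matrix is invertible at every finite point of $\Omega_R$. Using (10) and $\Phi=\psi+\psi\Phi$, we also obtain
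$$
\begin{aligned}
K_{ab}&=-E_{ab}+(1+h_1+r_a+f_ah_1)\Phi\\
&=(\psi-E_{ab})+(\psi+f_a)h_1\Phi+\psi h_1+(\psi+r_a)\Phi .
\end{aligned}
$$
So $K_{ab}$ is a finite sum, with repetitions, of monomials $y^iu^jh_1^{s_1}h_2^{s_2}$ with $s_1,s_2\in\{0,1\}$. At $\lambda=0$ such a monomial is at least $q^{-i-2}$. At the same point, (9), (11) and (12) give $\sum_bK_{ab}<q^{-3}$. Summing over all the monomials in any one row of $K$, we find
$$
\sum q^{1-i}<1 . \tag{14}
$$

**Step 4: realization by a simple digraph.** Let $\lambda\in\Omega_R$ be finite. At a node with label $1$ or $q$, the equation $X'x=\lambda x$ says that its value is $u$ or $y$, respectively, times the sum of its neighbors' values. We use three kinds of blocks of new nodes.

- *Paths.* A path of $j$ nodes with label $1$ multiplies the value of its input node by $u^j$.
- *Trees.* Let $b_1,\dots,b_r$ be input nodes, not necessarily distinct, and let $i_1,\dots,i_r$ be positive integers with $\sum_sq^{1-i_s}\le1$. By Kraft's theorem (Cover and Thomas, 2006, Theorem 5.2.1), there is a prefix-free code over $q$ letters with word lengths $i_s-1$. Take one node with label $q$ for each prefix, including the empty word and the codewords. Each proper prefix listens to its one-letter extensions in the tree, and the $s$-th codeword listens to $b_s$. The value at the empty word is $\sum_sy^{i_s}x_{b_s}$.
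- *Loops.* Let a node $v$ with label $q$ listen to an input $b$ and to the output of a block that multiplies $x_v$ by $f$. If $yf\ne1$, then $x_v=\frac y{1-yf}x_b$. The choice $f=u^\ell$ gives the factor $h_1$. The choice $f=\psi/y=\sum_{j=J}^My^{j-1}u^{\ell j}$ gives $h_2$. This second $f$ is realized by paths followed by a tree, since $\sum_{j\ge3}q^{2-j}\le1$.

These blocks have no repeated edges, their nodes have nonnegative slack, and each node has a path to the output. Because $|\theta|<1$ and $|\psi|<1$ on $\Omega_R$, all their values are determined by the inputs.

For each monomial of $K_{ab}$, attach to $b$ a separate chain of loops and a path that realizes its factor $u^jh_1^{s_1}h_2^{s_2}$. By (14), one tree per row supplies the factors $y^i$ and adds the results. The output of the tree for row $a$ is $(K\bar x)_a$, where $\bar x$ is the restriction of $x$ to the $n$ nodes.

If $a\in\mathcal S$, feed this output through a new node with label $1$ into $v_a$. If $a\notin\mathcal S$, feed it through a new node with label $q$, then a new node with label $1$, into $a$. This defines an extension that satisfies (ii) and (iii). In both cases, $a$ receives the additional input $uy(K\bar x)_a$.

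Suppose that $X'x=\lambda x$ with $\lambda\in\Omega_R$. Then $(P-uyK)\bar x=0$, so $\bar x=0$ by (13). All remaining values are linear functions of $\bar x$, hence $x=0$. This proves (i). ∎

### 5.3. The critical gain

**Theorem 1.** *The following statements hold for finite simple digraphs.*

*(i) A digraph that admits a gain $\alpha\ge1$ is a directed forest.*

*(ii) Let $0<\alpha<1$. Every digraph $\mathcal G_0$ is an induced subgraph of a strongly connected digraph that admits $\alpha$.*

*In particular, for every $\varepsilon>0$, every digraph is an induced subgraph of a strongly connected digraph with $\operatorname{spr}L<2+\varepsilon$.*

*Proof.* (i) Every nonzero eigenvalue satisfies $|\lambda-1|<1$. Remove all factors $\lambda$ and $\lambda-1$ from the characteristic polynomial. If the remaining monic integer polynomial were nonconstant, its value at $1$ would be a nonzero integer of modulus less than $1$. Hence $\sigma(L)\subseteq\{0,1\}$. Then (1) gives $\sum d_a^2\le\operatorname{tr}L^2=\operatorname{tr}L=\sum d_a$, so $d_{\max}\le1$. A directed cycle of length $s\ge2$ would have no neighbors outside itself. It would contribute the eigenvalue $1-e^{2\pi\mathrm i/s}\notin\{0,1\}$, so there is no cycle.

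(ii) Put $R=\min\{1/\alpha,3/2\}>1$. We first confine the spectrum to $\mathbb D_R$, then make the slacks nonnegative, and finally complete the graph.

*Confining the spectrum.* Add to $\mathcal G_0$ a node $z$ that listens to all its nodes. Label each node by its in-degree plus one. By Geršgorin's theorem, the spectrum lies in $\mathbb D_{q_0}$ for some integer $q_0\ge3$. For $q=q_0,q_0-1,\dots,3$ in turn, apply Proposition 3 with $\mathcal S=\emptyset$ and target radius $q-1>q/2$. Apply it once more with $q=2$ and target radius $R$. The spectrum now lies in $\mathbb D_R$, but some slacks may be negative.

*Restoring the slacks.* Raising all labels by one translates the spectrum by $1$, and $1+\mathbb D_R\subseteq\mathbb D_2$ because $R\le3/2$. We may therefore perform the following round, using $q=2$ and target radius $R$ in both steps.

1. Raise all labels by one, and apply Proposition 3 with $\mathcal S=\emptyset$. Each node $a$ present at the start of the round keeps its slack and acquires a relay $v_a$ with label $1$.
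2. Raise all labels by one again, so that each $v_a$ has label $2$. Apply Proposition 3 with these relays, taking for $\mathcal S$ the nodes present at the start of the round.

The spectrum is again in $\mathbb D_R$. Every node present at the start has gained one unit of slack, and every node created during the round has nonnegative slack. After finitely many rounds, no slack is negative. Throughout, $\mathcal G_0$ remains an induced subgraph and every other node has a path to $z$.

*Completing the graph.* For each node with slack $s$, add $s$ new relays of that node with label $1$. The resulting matrix $Y$ is block triangular, with the previous matrix and an identity on its diagonal. Thus $\sigma(Y)\subset\mathbb D_R$. Let all these relays listen to one further node $o$. Each label now equals the in-degree of its node, and $Y\mathbf 1$ is the indicator vector of the listeners of $o$.

Every node is reachable from $o$. Otherwise the unreachable nodes would listen only to each other, and $Y$ would be singular. Adding a path with $\mu$ edges from $z$ to $o$, through new nodes, therefore gives a strongly connected simple digraph that contains $\mathcal G_0$ as an induced subgraph.

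Let $x$ be an eigenvector of its Laplacian, with eigenvalue $\lambda\in\Omega_R$. All entries of $x$ are determined linearly by $x_o$, so $x_o\ne0$. Moreover, $x_z=(1-\lambda)^\mu x_o$ and $x_z=\gamma(\lambda)x_o$, where
$$
\gamma(\lambda)=\mathbf e_z^\top(Y-\lambda I)^{-1}Y\mathbf 1 .
$$
The real rational function $\gamma$ is independent of $\mu$, bounded on $\Omega_R$, and equal to $1$ at $0$. Near $0$,
$$
|\gamma(\lambda)|^2=1+2\gamma'(0)\operatorname{Re}\lambda+O(|\lambda|^2).
$$
By (2), both $|\lambda|^2$ and $|\operatorname{Re}\lambda|$ are $O(\delta(\lambda))$ on $\Omega_R$, and $\delta$ has a positive lower bound there outside any neighborhood of $0$. Hence $|\gamma|^2\le1+C\delta$ on $\Omega_R$ for some constant $C$. Choose $\mu>C$. Then
$$
1+\mu\delta(\lambda)\le|1-\lambda|^{2\mu}=|\gamma(\lambda)|^2\le1+C\delta(\lambda),
$$
which forces $\delta(\lambda)=0$, that is, $\lambda=0$. All nonzero eigenvalues thus lie in $\mathbb D_R\subseteq\mathbb D_{1/\alpha}$.

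The last assertion follows because $|\lambda|<2/\alpha$ on $\mathbb D_{1/\alpha}$. ∎

**Remark 1.** The proof gives no useful upper bound on the number of agents. Some growth is unavoidable, since (1) implies $d_{\max}\le\sqrt N\,\max_{\lambda\in\sigma(L)}\operatorname{Re}\lambda$.

### 5.4. Consequences for hybrid consensus

A large degree need not show in the spectrum of the jump graph, but a suitable flow graph always exposes it. In the next statement, degrees and neighborhoods refer to $\mathcal G_{\rm j}$. Item (i) is standard and is included for comparison. Item (iii) adapts the gain-margin argument of Tannenbaum (1980).

**Theorem 2.** *Consider the system (3), and let $a\ne b$ be two nodes.*

*(i) If $\alpha d_{\max}\le1$, all solutions are bounded, for every flow graph and every set of jump times.*

*(ii) If $\alpha|\mathcal N(a)\cup\mathcal N(b)|>2$, there is a flow graph such that $\operatorname{spr}H(\tau)>1$ for all large $\tau$. Such a pair of nodes exists whenever $\alpha d_{\max}>2$.*

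*(iii) If the flow graph consists of one undirected link between $a$ and $b$, then for $0<\tau_1<\tau_2$,*
$$
\max_{\tau_1\le\tau\le\tau_2}\operatorname{spr}H(\tau)\ \ge\ \tfrac18\big(e^{-2\tau_1}-e^{-2\tau_2}\big)(\alpha d_a-2).
$$

*Proof.* (i) Both $e^{-tL_{\rm f}}$ and $I-\alpha L_{\rm j}$ are stochastic, so $\|x\|_\infty$ does not increase.

(ii) Let $\mathcal A=\{a\}\cup(\mathcal N(b)\setminus\mathcal N(a))$, which does not contain $b$. In the flow graph, let the nodes of $\mathcal A\setminus\{a\}$ listen to $a$, and let those outside $\mathcal A\cup\{b\}$ listen to $b$. As $\tau\to\infty$,
$$
H(\tau)\to\big(\mathbf 1_{\mathcal A}\mathbf e_a^\top+\mathbf 1_{\mathcal V\setminus\mathcal A}\mathbf e_b^\top\big)(I-\alpha L_{\rm j}).
$$
The limit has rank at most two and has the eigenvalue $1$. Its trace is
$$
2-\alpha|\mathcal N(a)\setminus\mathcal A|-\alpha|\mathcal N(b)\cap\mathcal A|=2-\alpha|\mathcal N(a)\cup\mathcal N(b)|<0 .
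$$
It therefore has an eigenvalue below $-1$, and the claim follows by continuity.

(iii) With $c=\mathbf e_a-\mathbf e_b$, one has $e^{-\tau L_{\rm f}}=I-\frac12(1-e^{-2\tau})cc^\top$. Since this is a rank-one perturbation, $\chi_\tau(z)=\det(I-zH(\tau))$ is affine in $e^{-2\tau}$. Let $\Lambda\ge1$ be the maximum in the statement. No convex combination of $\chi_{\tau_1}$ and $\chi_{\tau_2}$ vanishes for $|z|<1/\Lambda$. On that disc, $f=\chi_{\tau_2}/\chi_{\tau_1}$ is thus holomorphic, omits $(-\infty,0]$, and has $f(0)=1$. Its principal square root has positive real part, so Schwarz's lemma gives $|f'(0)|\le4\Lambda$. On the other hand,
$$
f'(0)=\operatorname{tr}H(\tau_1)-\operatorname{tr}H(\tau_2)=\tfrac12\big(e^{-2\tau_1}-e^{-2\tau_2}\big)\big(2-\alpha\,c^\top L_{\rm j}c\big),
$$
and $c^\top L_{\rm j}c\ge d_a$. ∎

**Corollary 1.** *Let $0<\alpha<1$, $0<\tau_1<\tau_2$ and $\Lambda>1$. There are a strongly connected jump graph satisfying (4), a flow graph with one undirected link, and a period $\tau\in[\tau_1,\tau_2]$ such that $\operatorname{spr}H(\tau)>\Lambda$. If $\alpha<1/2$, the jump graph can be chosen to satisfy (5) as well.*

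*In contrast, if $\alpha\ge1$ and (4) holds, then $\operatorname{spr}H(\tau)<3$ for every flow graph and every period.*

*Proof.* Apply Theorem 1(ii) to a digraph with a node of sufficiently large in-degree, using the gain $2\alpha$ if $\alpha<1/2$ and the gain $\alpha$ otherwise. Then apply Theorem 2(iii).

If $\alpha\ge1$ and (4) holds, the jump graph is a directed forest. If it has no edges, $H(\tau)$ is stochastic. Otherwise $1\in\sigma(L_{\rm j})$, so $\alpha<2$ and $\|H(\tau)\|_\infty\le2\alpha-1<3$. ∎

**Remark 2.** No constant safety factor repairs (4) and (5). Theorem 1 with $\alpha=2/3$ gives digraphs of arbitrarily large degree for which both right-hand sides exceed $1/3$. By Theorem 2(ii), every gain above $2/d_{\max}$ fails on them for some flow graph. The proof of Proposition 3 in Cristofaro and Mattioni (2021) is valid if the two conditions are replaced by $\alpha<1/d_{\max}$. By Theorem 2, this bound is within a factor $2$ of the best bound valid for all flow graphs, for every jump graph with at least one edge.

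## 6. Examples

The digraphs constructed in Theorem 1 are very large, but a degree can exceed the spectral radius already on six nodes.

**Example 1.** Let node $1$ listen to nodes $2,3,4,5$, let each of these listen to node $6$, and let node $6$ listen to node $1$. The partition $\{1\},\{2,3,4,5\},\{6\}$ is almost equitable. The eigenvalues of its quotient are the roots of
$$
(4-\lambda)(1-\lambda)^2-4=-\lambda(\lambda-3)^2 .
$$
The other three eigenvalues equal $1$. Thus $\operatorname{spr}L=3$, while $d_{\max}=4$.

**Example 2.** Let the jump graph consist of two disjoint copies of Example 1, with nodes $1,\dots,6$ and $1',\dots,6'$. The gain $\alpha=0.3$ satisfies (4) and (5). In the flow graph, let $2,\dots,6$ listen to $1'$, and let $2',\dots,6'$ listen to $1$. The union of the two graphs is strongly connected.

The states with $x_{i'}=-x_i$ and $x_2=\dots=x_5$ form an invariant subspace. For $\tau=\log10$, in the coordinates $(x_1,x_2,x_6)$, the restriction of $H(\tau)$ is
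$$
H_-=\begin{pmatrix}1&0&0\\-0.9&0.1&0\\-0.9&0&0.1\end{pmatrix}\begin{pmatrix}-0.2&1.2&0\\0&0.7&0.3\\0.3&0&0.7\end{pmatrix}=\begin{pmatrix}-0.2&1.2&0\\0.18&-1.01&0.03\\0.21&-1.08&0.07\end{pmatrix}.
$$
Since $\det(I+H_-)=-0.2062<0$, there is a real eigenvalue below $-1$, and the disagreement diverges. This network of twelve agents shows that Proposition 3 and Theorem 3 of Cristofaro and Mattioni (2021) do not hold as stated.

## 7. Conclusions

For unweighted digraphs, convergence of the jump dynamics with a gain $\alpha\ge1$ forces a directed forest, whereas a gain $0<\alpha<1$ excludes no induced subgraph. Gains that are safe for every flow graph are instead governed, up to a factor $2$, by the maximum in-degree of the jump graph.

Two questions are left open. The first is how many agents are needed to reach a given degree at a fixed gain below $1$. The second is whether (4) and (5) together bound the degrees when $1/2\le\alpha<1$.
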